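\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Cost of Sampling in Improper Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis selection algorithm sees samples of an unknown distribution $p$ and competes, in total variation, with the
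closest of $n$ candidates. Recent algorithms with the optimal approximation factor $2$ return a sampler, which draws points
from the candidates and keeps one of them. We ask how many draws each output needs. For every real $k\ge1$, we show that
the best factor with $k$ draws per output in expectation is exactly
\[
  2+\bigl(\sqrt k-\sqrt{k-1}\bigr)^2 .
\]
One draw gives the factor $3$ of mixtures, and two draws already give $5-2\sqrt2<2.18$. For additive error $\epsilon$ and
failure probability $\delta$, our learner uses $O(\log(n/\delta)/\epsilon^2)$ samples of $p$, and it only compares the
candidate densities. The lower bound holds even when the densities are known. At factor exactly $2$ the two kinds of access
differ: the optimal number of draws per output is $\Theta(1/\epsilon)$ with comparisons and $\Theta(\epsilon^{-1/3})$ with
density values.
\end{abstract}

\section{Introduction}\label{sec:intro}

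A hypothesis selection algorithm receives candidates $q_1,\dots,q_n$, which are distributions on a countable domain $\X$,
and samples of a target $p$ that need not be one of them. Except with probability $\delta$, it must produce a distribution
$u$ with
\begin{equation}\label{eq:hs}
  \TV(p,u)\;\le\;\alpha\cdot\OPT+\epsilon,\qquad \OPT=\min_{i\in[n]}\TV(p,q_i).
\end{equation}
Its resources may depend on $n$, $\epsilon$ and $\delta$, but not on $\X$. So it cannot list $u$ point by point. It returns a
\emph{sampler}, a procedure that draws points from the candidates and keeps one. Training happens once, but these draws are
paid for again with every output. We determine how the factor $\alpha$ depends on their number.

\paragraph{Prior work.} The minimum distance estimate selects one candidate and has $\alpha=3$~\cite{Yat85,DL01}. For
unrestricted outputs the optimal factor is $2$. The upper bound is due to Bousquet, Kane and Moran~\cite{BKM19}, the lower
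bound to Chan, Diakonikolas, Servedio and Sun~\cite{CDSS14}, and a nearly optimal sample size to Bousquet et
al.~\cite{BBEKM21}. Aamand, Aliakbarpour, Chen and Silwal~\cite{AACS26} showed that the optimal factor for mixtures of the
candidates is $3-2/n$. A mixture is what one draw per output can produce. So for unbounded $n$ two points of the trade-off
are known: the factor is $3$ with one draw and $2$ with unlimited draws.

\paragraph{Samplers.} Kale, Shaeiri and Talwar~\cite{KST26} and, independently, Aamand et al.~\cite{AACSSZ26} obtained
factor $2$ with $O(\log(n/\delta)/\epsilon^2)$ samples and an efficient sampler. The sampler of~\cite{KST26} only compares
densities. It makes $O(\epsilon^{-2}\log\frac1\epsilon)$ draws per output in expectation, and the same analysis gives
$O(1/\epsilon)$ when $\OPT$ is bounded away from $1$. The sampler of~\cite{AACSSZ26} evaluates densities and takes time
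$O(n\epsilon^{-1}\log\frac1\epsilon)$ per output. Following~\cite{BKM19}, both aim for
\begin{equation}\label{eq:dom}
  \TV(u,q_i)\;\le\;\TV(p,q_i)+\epsilon\qquad(i=1,\dots,n),
\end{equation}
which implies factor $2$ by the triangle inequality. We know of no earlier lower bound above $2$ for samplers that make more
than one draw.

Budgets on proposals have been studied for rejection sampling towards a target with a known density
ratio~\cite{BP23,VPNC24}. Kalai, Kalai and Zamir~\cite{KKZ25} use rejection from a mixture to sample the average of the
smallest few densities, and they optimize a trade-off between safety and abstention. These works do not involve an unknown
target.

\paragraph{The oracle model.} The \emph{comparison model} of~\cite{KST26} has the first three oracles below. The \emph{value
model} of~\cite{AACS26,AACSSZ26} adds the fourth.
\begin{itemize}
\item[(S)] \textbf{candidate draw:} an independent point $Y\sim q_i$, for an index $i$ of our choice;
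\item[(C)] \textbf{comparison:} the bit $\one[q_i(x)>q_j(x)]$;
\item[(P)] \textbf{target draw:} an independent point $X\sim p$;
\item[(V)] \textbf{value:} the number $q_i(x)$.
\end{itemize}
A \emph{learner} has a finite \emph{budget}, which bounds its expected number of oracle calls on every instance with $n$
candidates, whatever the domain. It returns a sampler, which may use every oracle of the model except (P). The sampler halts
almost surely, and it outputs either a point that it has drawn or a \emph{stored} point, meaning one drawn during training.
Its \emph{cost} is the expected number of calls to (S) in one run, and $u$ is the law of its output.

Let $k\ge1$. A guarantee is \emph{attainable at cost $k$} if for every $n$ and $\delta$ there is a learner such that, on
every instance, with probability at least $1-\delta$ the sampler has cost at most $k$ and meets the guarantee. A factor
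$\alpha$ is attainable at cost $k$ if~\eqref{eq:hs} is attainable at cost $k$ for every $\epsilon>0$.

\subsection{Our results}\label{sec:results}

Throughout, put
\[
  \gamma_k\;=\;\bigl(\sqrt k-\sqrt{k-1}\bigr)^2\;=\;2k-1-2\sqrt{k(k-1)},\qquad\text{so that}\qquad
  k=\frac{(1+\gamma_k)^2}{4\gamma_k}.
\]

\begin{theorem*}[Informal]
\leavevmode
\begin{enumerate}
\item[(a)] In both models, the smallest factor attainable at cost $k$ is $2+\gamma_k$.
\item[(b)] The optimal cost of the guarantee $\TV(p,u)\le2\,\OPT+\epsilon$ is $\Theta(1/\epsilon)$ in the comparison model
and $\Theta(\epsilon^{-1/3})$ in the value model.
\item[(c)] In both models, the optimal cost of the stronger guarantee~\eqref{eq:dom} is $\frac1{4\epsilon}+O(1)$.
\end{enumerate}
All the upper bounds use $O(\log(n/\delta)/\epsilon^2)$ samples of $p$.
\end{theorem*}

Theorems~\ref{thm:window} and~\ref{thm:capped} give the upper bounds, and Theorems~\ref{thm:lbvalue}, \ref{thm:lbcomp}
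and~\ref{thm:lbdom} give the lower bounds. By (a), a factor $\alpha\in(2,3]$ costs exactly $(\alpha-1)^2/(4(\alpha-2))$
draws. Factor $2.5$ costs $9/8$ draws, so rejecting one draw in nine closes half of the gap between mixtures and
unrestricted outputs. Factor $2.01$ costs fewer than $26$ draws. These numbers depend on neither $n$ nor $\epsilon$.

\paragraph{Running time.} Training takes a number of oracle calls that is nearly linear in $n$ and polynomial in $k$ and
$1/\epsilon$. In the comparison model the number of calls per output does not depend on $n$. Section~\ref{sec:cost} lists the
bounds. Our training bounds are larger than those of~\cite{KST26,AACSSZ26}. The gain is in the work per output.

\paragraph{Comparison with~\cite{KST26}.} Part (a) replaces a cost that grows as $\epsilon\to0$ by the optimal constant, for
every factor above $2$. At factor $2$ we get cost $O(1/\epsilon)$ for all values of $\OPT$, and we show that comparisons
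cannot do better. In particular, the order $1/\epsilon$ of the number of proposals in their rank-smoothed samplers is
necessary.

\paragraph{Comparison with~\cite{AACSSZ26}.} With the same oracles, factor and sample complexity, our sampler takes expected
time $O(n\epsilon^{-1/3})$ per output, or $O(n\epsilon^{-1/3}\log\frac1\epsilon)$ in the worst case. Their bound is
$O(n\epsilon^{-1}\log\frac1\epsilon)$. By part (c), no algorithm that guarantees~\eqref{eq:dom} can match our number of
draws.

\subsection{Our techniques}

\paragraph{Multiplicative weights.} We use the framework of~\cite{KST26}. Multiplicative weights (MWU) proposes weights $w$
on the candidates and a price $\theta$ for mass. We answer with a function $v\ge0$, and a race between proposals and a coin
estimates the gains. Two things change. We require $v\le k\sum_iw_iq_i$, and we control the mass from both sides, so that the
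final sampler has cost at most $k$.

\paragraph{The window.} At each point, rank the values $q_i(x)$ from the top. The unconstrained best answer is the quantile
at rank $\theta$. At cost $k$ we can afford the average of the quantiles over a window of ranks of length $1/k$. The windows
of~\cite{KST26} are centered at $\theta$ and are charged an additive bias. We take instead the image of $[0,1]$ under the
contraction with center $\theta$ and ratio $1/k$, and we test $p$ at a rank that is shifted from $\theta$ towards $\frac12$.
With these two choices the loss is multiplicative, and completing a square shows that it is at most $\gamma_k$
(Lemma~\ref{lem:window}).

\paragraph{Why values help.} With values we can sample the quantile at any rank $\theta\ge1/k$ exactly. At smaller ranks we
have to cap it, which loses $O(1/k)$ in~\eqref{eq:dom}. We recover most of this loss from the triangle inequality. Where
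$q_i(x)$ exceeds $v(x)$, deleting the point $x$ from $q_i$ costs the target more than it hurts $v$. An extra term in the gains
records this, and the remaining loss is $O(1/k^3)$ (Lemma~\ref{lem:cubic}).

\paragraph{Hard instances.} As in~\cite{CDSS14,BKM19,AACS26}, the target differs from one candidate by spikes and holes that a
bounded sample cannot detect. Our first instance adds a region that matters to $p$ but that candidate draws rarely reach. Our
second instance hides useful points among less useful points that give the same answer to every comparison.

\paragraph{Organization.} Section~\ref{sec:framework} reduces the upper bounds to the design of one round.
Sections~\ref{sec:window} and~\ref{sec:capped} design the round for comparisons and for values. Section~\ref{sec:lower} proves
the lower bounds, and Section~\ref{sec:cost} counts oracle calls.

\section{The framework}\label{sec:framework}

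We first say what a round must supply (\S\ref{sec:responses}), then recall the race (\S\ref{sec:race}), and then build the
learner and its sampler (\S\ref{sec:algo}). The race, the scaled gains and the basic sampler come from~\cite[\S2]{KST26}, and
\cite{AACSSZ26} also penalizes mass errors of both signs. We give the proofs because we need the cost exactly.

For a summable $v\ge0$ write $|v|=\sum_xv(x)$ and $\langle g,v\rangle=\sum_xg(x)v(x)$. For a distribution $h$ put
$\TV(v,h)=\sum_x(h(x)-v(x))_+$. This agrees with total variation when $|v|=1$. It is convex in $v$, and
\begin{equation}\label{eq:triangle}
  \TV(v',h)\;\le\;\TV(v,h)+\sum_x\bigl(v(x)-v'(x)\bigr)_+ .
\end{equation}
We often use that $\langle\phi,q_i-p\rangle\le\TV(p,q_i)$ when $0\le\phi\le1$. We write $q_w=\sum_iw_iq_i$, and $\len$ for
Lebesgue measure.

\subsection{Responses}\label{sec:responses}

Fix $k\ge1$ and $\epsilon\in(0,\frac1{10}]$. The constraints have the form $f_i(v)=\TV(v,h_i)-c_i$ for $i\in[n]$. The
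algorithm does not need to know the distributions $h_i$ or the numbers $c_i$.

\begin{definition}[Response]\label{def:response}
Given a positive probability vector $w$ on $[n]$ and a price $\theta\in[0,1]$, a \emph{response} consists of three randomized
routines. The \emph{proposal} draws $I\sim w$ and $Y\sim q_I$, and then accepts or rejects without another draw. The second
routine turns an accepted proposal into a vector $a\in[-4,4]^n$. The third returns a vector $b\in[-4,4]^n$. Only the third
calls {\rm(P)}, and it does so once. Define the \emph{iterate} and the \emph{gains} by
\[
  v(x)=k\Pr[Y=x,\ \text{accepted}],\qquad \ell=k\,\Ex\bigl[a\,\one[\text{accepted}]\bigr]+\Ex b .
\]
The response is \emph{valid} if
\begin{enumerate}
\item[(R1)] $|v|\ge1$ when $\theta=0$, and $|v|\le1$ when $\theta=1$;
\item[(R2)] $\ell_i\ge f_i(v)$ for every $i$;
\item[(R3)] $\sum_iw_i\ell_i+\theta(|v|-1)\le\epsilon$.
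\end{enumerate}
\end{definition}

\subsection{The race}\label{sec:race}

The race of~\cite[\S2.5]{KST26} is a sequence of independent trials. With probability $\frac12$ a trial runs a proposal, and
the race is \emph{won} if the proposal is accepted. With probability $\frac1{2k}$ the trial declares the race \emph{lost}. In
all other cases the race goes on. Put $\lambda=1/(1+|v|)$.

\begin{lemma}[The race]\label{lem:race}
The race is lost with probability $\lambda$. For any event $E$ about one proposal, the race is won by a proposal in $E$ with
probability $\lambda k\Pr[E,\text{accepted}]$. The expected number of proposals is $\lambda k$.
\end{lemma}

\begin{proof}
A trial ends the race with probability $\frac{|v|}{2k}+\frac1{2k}=\frac1{2k\lambda}$. Conditioning one trial on this event
gives the first two claims. There are $2k\lambda$ trials in expectation, and Wald's identity gives the third claim.
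\end{proof}

\subsection{The algorithm}\label{sec:algo}

\paragraph{The learner.} There are $n+2$ experts: the candidates and two mass experts, $+$ and $-$. Set
\[
  \Lambda=\ln\frac{n+3}\delta,\qquad T=\Bigl\lceil\frac{400\Lambda}{\epsilon^2}\Bigr\rceil,\qquad
  \eta=\frac14\sqrt{\frac{\ln(n+2)}T}.
\]
Start with the uniform probability vector $y$ on the experts, and repeat $T$ times.
\begin{enumerate}
\item Put $D=\sum_{i\in[n]}y_i$ and $w_i=y_i/D$. Let $\theta$ be the point of $[0,1]$ closest to
$\tilde\theta=(y_+-y_-)/D$. Record $(w,\theta)$.
\item Run the race for the response to $(w,\theta)$. If it is won, set $(\hat g_+,\hat g_-)=(1,-1)$ and $\hat g_i=a_i$. If it
is lost, set $(\hat g_+,\hat g_-)=(-1,1)$ and $\hat g_i=b_i$.
\item Multiply each $y_j$ by $e^{\eta\hat g_j}$ and renormalize.
\end{enumerate}

\paragraph{The sampler.} An \emph{attempt} picks a recorded round uniformly and runs a new race for it, without computing $a$
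or $b$. The \emph{basic sampler} makes attempts until a race is won, and outputs the accepted point. Its cost can be slightly
above $k$, so we add a shortcut. Put
\[
  k'=\frac k{1-5\epsilon},\qquad \beta=\frac{k'-k}{k'-1}\in(0,1].
\]
Our sampler runs the basic sampler, except that with probability $\beta$ it stops at the first proposal and outputs that
point, accepted or not.

\begin{theorem}[From responses to samplers]\label{thm:master}
Suppose that the response to every $(w,\theta)$ is valid. With probability at least $1-\delta$, the sampler has cost at most
$k$ and its law $u$ satisfies $f_i(u)\le20\epsilon$ for every $i$. The learner calls {\rm(P)} at most $T$ times.
\end{theorem}

\begin{proof}
\emph{One round.} The earlier rounds determine $y$, $v$, $\ell$ and $\lambda$. Given them, Lemma~\ref{lem:race} shows that
$\Ex\hat g_\pm=\pm\lambda(|v|-1)$ and $\Ex\hat g_i=\lambda\ell_i$. By (R1), $\tilde\theta(|v|-1)\le\theta(|v|-1)$. So (R3)
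gives
\[
  \Ex\sum_jy_j\hat g_j\;=\;\lambda D\Bigl(\sum_iw_i\ell_i+\tilde\theta(|v|-1)\Bigr)\;\le\;\epsilon .
\]

\emph{All rounds.} Add a subscript $t$ for the round. The gains lie in $[-4,4]$ and $4\eta\le1$, so the standard regret
bound~\cite{AHK12} gives, for every expert $j$,
\[
  \sum_t\hat g_{t,j}-\sum_t\sum_{j'}y_{t,j'}\hat g_{t,j'}\;\le\;\frac{\ln(n+2)}\eta+16\eta T\;\le\;8\sqrt{T\Lambda}.
\]
Apply the one-sided Azuma--Hoeffding inequality, with deviation $\sqrt{32T\Lambda}$, to the $n+2$ sums of gains and to the
weighted sum. All these bounds hold with probability at least $1-\delta$, and we assume this from now on. Since
$8+2\sqrt{32}<20$, every expert satisfies
\[
  \sum_t\Ex[\hat g_{t,j}\mid\text{earlier rounds}]\;\le\;\epsilon T+20\sqrt{T\Lambda}\;\le\;2\epsilon T .
\]
For $j=+$ the summand is $1-2\lambda_t$, so $\sum_t\lambda_t\ge2T/5$. Put $\bar v=\sum_t\lambda_tv_t/\sum_t\lambda_t$. The two
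mass experts give $\bigl||\bar v|-1\bigr|\le5\epsilon$. Condition (R2) and convexity give $f_i(\bar v)\le5\epsilon$.

\emph{The basic sampler.} An attempt outputs $x$ with probability $\frac1T\sum_t\lambda_tv_t(x)$, and it makes
$\frac kT\sum_t\lambda_t$ proposals in expectation. So the basic sampler has law $\bar u=\bar v/|\bar v|$. By Wald's identity
its number $R\ge1$ of proposals has mean $k/|\bar v|\le k'$. Since $\|\bar u-\bar v\|_1\le5\epsilon$,
inequality~\eqref{eq:triangle} gives $f_i(\bar u)\le10\epsilon$.

\emph{The shortcut.} The cost is at most $\beta+(1-\beta)k'=k$. The shortcut changes the output only if $R>1$, and
$\Pr[R>1]\le\min\{1,k'-1\}$. Hence
\[
  \TV(u,\bar u)\;\le\;\beta\min\{1,k'-1\}\;=\;\frac{5\epsilon k'}{\max\{k'-1,1\}}\;\le\;10\epsilon .
\]
Apply~\eqref{eq:triangle} once more.
\end{proof}

\section{Window responses}\label{sec:window}

This section works in the comparison model. Write $\gamma=\gamma_k\in(0,1]$, and take the constraints
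\[
  f_i(v)\;=\;\TV(v,q_i)-(1+\gamma)\,\TV(p,q_i).
\]
For a price $\theta$, define the \emph{window} and the \emph{test rank} by
\begin{equation}\label{eq:Wtau}
  W=\Bigl[\frac{(k-1)\theta}k,\ \frac{(k-1)\theta+1}k\Bigr],\qquad \tau=\frac{\theta+\gamma(1-\theta)}{1+\gamma}.
\end{equation}
The window has length $1/k$, lies in $[0,1]$ and contains $\theta$.

\paragraph{Intuition.} We accept a point drawn from $q_I$ when the rank of $q_I$ at that point falls in $W$. We bound
$\TV(p,q_i)$ from below on the set where $q_i$ has rank at most $\tau$. For $k=1$ we accept everything and test at
$\tau=\frac12$, as in Zou's median test~\cite{Zou26}. As $k\to\infty$, both $W$ and $\tau$ tend to $\theta$, and we approach
the best response of~\cite{KST26}.

\subsection{The window inequality}

\begin{lemma}[Window inequality]\label{lem:window}
Let $s\mapsto Q_s$ be a nonnegative, nonincreasing, left-continuous step function on $(0,1]$, with integral $m$. Then
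\[
  k\int_W\int_0^s(Q_r-Q_s)\,dr\,ds+\theta\Bigl(k\int_WQ_s\,ds-m\Bigr)\;\le\;(1+\gamma)\int_0^\tau(Q_r-m)\,dr .
\]
\end{lemma}

\begin{proof}
Both sides are linear in $Q$, and $Q$ is a nonnegative combination of indicators of intervals $(0,z]$. So let $Q$ be such an
indicator. Then $m=z$. Put $\kappa=k\,\len(W\cap(0,z])$. The left side is
\[
  z(1-\kappa)+\theta(\kappa-z)\;=\;z(1-\theta)+\kappa(\theta-z)\;=\;(1-z)\theta+(1-\kappa)(z-\theta).
\]
By~\eqref{eq:Wtau}, the right side is
\[
  (1+\gamma)\min\{z(1-\tau),\,(1-z)\tau\}
  \;=\;\min\bigl\{z(1-\theta)+\gamma\theta z,\ (1-z)\theta+\gamma(1-\theta)(1-z)\bigr\}.
\]
So we need
\[
  \kappa(\theta-z)\le\gamma\theta z\qquad\text{and}\qquad(1-\kappa)(z-\theta)\le\gamma(1-\theta)(1-z).
\]
The reflection $(z,\theta,\kappa)\mapsto(1-z,1-\theta,1-\kappa)$ respects the definition of $W$ and exchanges the two
inequalities. The first is trivial unless $\kappa>0$ and $z<\theta$. In that case $z\in W$, so $\kappa=kz-(k-1)\theta$, and
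\[
  \kappa(\theta-z)\;=\;(2k-1)\theta z-kz^2-(k-1)\theta^2\;=\;\gamma\theta z-\bigl(\sqrt k\,z-\sqrt{k-1}\,\theta\bigr)^2 .
  \qedhere
\]
\end{proof}

\subsection{Ranks from a random panel}

An exact rank would take $n-1$ comparisons. So we subsample the indices, as in~\cite[\S4]{KST26}, and we control the error by
a leave-one-out argument. Let $N=\lceil k/\epsilon\rceil$. A \emph{panel} $\Pi=(j_1,\dots,j_N)$ consists of $N$ independent
indices with law $w$. At a point $x$, sort the positions $l\in[N]$ by decreasing $q_{j_l}(x)$, and break ties by position. If
$l$ comes $r$-th, give it the interval $J_l(x)=(\frac{r-1}N,\frac rN]$. Put
\[
  Q^\Pi_s(x)=q_{j_l}(x)\quad\text{for }s\in J_l(x),\qquad \bar Q_s(x)=\Ex\,Q^\Pi_s(x).
\]
Then $s\mapsto\bar Q_s(x)$ is a step function as in Lemma~\ref{lem:window}, with integral $q_w(x)$.

The routine $\Rank(i,x)$ draws a new panel and a uniform position $l$, overwrites $j_l$ by $i$, and returns a uniform point
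of $J_l(x)$ in the resulting panel. It makes one comparison for each position other than $l$. The next lemma is the panel
version of the rank law in~\cite[\S5]{KST26}.

\begin{lemma}[Panel ranks]\label{lem:rank}
For every $x$, every function $F$ on $[0,1]$ and every interval $E\subseteq[0,1]$,
\[
  \sum_iw_i\,F(q_i(x))\,\Pr[\Rank(i,x)\in E]\;=\;\Ex\int_EF\bigl(Q_s^\Pi(x)\bigr)\,ds .
\]
\end{lemma}

\begin{proof}
Run $\Rank(I,x)$ with $I\sim w$. The overwritten panel $\Pi'$ has the law of $\Pi$ and is independent of $l$. Given $\Pi'$, the
returned rank $s$ is therefore uniform on $(0,1]$, and $q_I(x)=Q_s^{\Pi'}(x)$.
\end{proof}

\subsection{The response}

The proposal draws $I\sim w$ and $Y\sim q_I$, and accepts iff $\Rank(I,Y)\in W$. On acceptance put
$a_i=-\one[q_i(Y)>q_I(Y)]$. To compute $b$, draw $X\sim p$, a point $Y_i\sim q_i$ for each $i$, a panel $\Pi$ and a uniform
$S\in W$, all independently. Put
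\[
  b_i\;=\;\one\bigl[q_i(Y_i)>Q_S^\Pi(Y_i)\bigr]
  -(1+\gamma)\bigl(\one[\Rank(i,Y_i)\le\tau]-\one[\Rank(i,X)\le\tau]\bigr)\;\in\;[-2,3].
\]
The first indicator takes $N$ comparisons. It equals $1$ iff fewer than $SN$ positions have $q_{j_l}(Y_i)\ge q_i(Y_i)$.

\begin{proposition}[The window response]\label{prop:window}
This response is valid.
\end{proposition}

\begin{proof}
\emph{(R1).} Lemma~\ref{lem:rank} with $F(c)=c$ gives $v=k\int_W\bar Q_s\,ds$. The mass $|\bar Q_s|$ is nonincreasing in $s$
and has integral $1$. The window is $[0,\frac1k]$ for $\theta=0$ and $[1-\frac1k,1]$ for $\theta=1$. So $|v|\ge1$ in the first
case and $|v|\le1$ in the second.

\emph{(R2).} Lemma~\ref{lem:rank} with $F(c)=c\,\one[q_i(x)>c]$ gives
\[
  k\,\Ex\bigl[a_i\one[\text{accepted}]\bigr]\;=\;-k\int_W\Ex\sum_xQ_s^\Pi(x)\,\one\bigl[q_i(x)>Q_s^\Pi(x)\bigr]\,ds .
\]
Put $\phi_i(x)=\Pr[\Rank(i,x)\le\tau]$. Adding $\Ex b_i$, we get
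\[
  \ell_i=L_i-(1+\gamma)\langle\phi_i,q_i-p\rangle,\qquad L_i=k\int_W\Ex\,\TV(Q_s^\Pi,q_i)\,ds .
\]
Convexity gives $L_i\ge\TV(v,q_i)$, and $0\le\phi_i\le1$. Hence $\ell_i\ge f_i(v)$.

\emph{(R3).} Lemma~\ref{lem:rank}, with $F(c)=c$ and with $F=1$, gives
\begin{equation}\label{eq:testsum}
  \sum_iw_i\langle\phi_i,q_i-p\rangle\;=\;\int_0^\tau|\bar Q_r|\,dr-\tau
  \;=\;\sum_x\int_0^\tau\bigl(\bar Q_r(x)-q_w(x)\bigr)\,dr .
\end{equation}
Next let $I\sim w$ be independent of $\Pi$, and let $\Pi'$ be $\Pi$ with a uniform position $l$ overwritten by $I$. At every
point,
\[
  (q_I-Q_s^\Pi)_+\;\le\;(q_I-Q_s^{\Pi'})_++(Q_s^{\Pi'}-Q_s^\Pi)_+ .
\]
Given $\Pi'$, the index $I$ is its entry at a uniform position. So the first term on the right has conditional mean
$\int_0^s(Q_r^{\Pi'}-Q_s^{\Pi'})\,dr$. Changing one entry of a list moves all its order statistics in the same direction. So
the second term has integral $(q_I-q_{j_l})_+/N\le q_I/N$ over $s\in(0,1]$. Therefore
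\begin{equation}\label{eq:Lsum}
  \sum_iw_iL_i\;\le\;\sum_xk\int_W\int_0^s\bigl(\bar Q_r(x)-\bar Q_s(x)\bigr)\,dr\,ds+\frac kN .
\end{equation}
Apply Lemma~\ref{lem:window} to $s\mapsto\bar Q_s(x)$ and sum over $x$. With~\eqref{eq:testsum} and~\eqref{eq:Lsum} this gives
$\sum_iw_i\ell_i+\theta(|v|-1)\le k/N\le\epsilon$.
\end{proof}

\begin{theorem}[Upper bound with comparisons]\label{thm:window}
Let $k\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a learner in the comparison model that uses
$O(\log(n/\delta)/\epsilon^2)$ samples of $p$ and, with probability at least $1-\delta$, returns a sampler of cost at most $k$
with
\[
  \TV(u,q_i)\le(1+\gamma_k)\,\TV(p,q_i)+\epsilon\quad\text{for all }i,\qquad
  \TV(p,u)\le(2+\gamma_k)\,\OPT+\epsilon .
\]
Moreover,~\eqref{eq:dom} is attainable at every cost $k>(1+\epsilon)^2/(4\epsilon)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:master} and Proposition~\ref{prop:window} with $\epsilon/20$. The triangle inequality gives the bound
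on $\TV(p,u)$. If $k>(1+\epsilon)^2/(4\epsilon)$, then $\gamma_k<\epsilon$, and the first bound with accuracy
$\epsilon-\gamma_k$ implies~\eqref{eq:dom}.
\end{proof}

\section{Capped quantile responses}\label{sec:capped}

This section works in the value model, with $k\ge8$. We give up~\eqref{eq:dom} and constrain the distance to $p$ directly:
\[
  f_i(v)\;=\;\TV(v,p)-2\,\TV(p,q_i).
\]

\paragraph{Quantiles.} We now use exact ranks. At a point $x$, sort the indices by decreasing $q_i(x)$, and break ties by
index. In this order, cut $(0,1]$ into consecutive left-open intervals $J_i(x)$ of lengths $w_i$. Put $Q_s(x)=q_i(x)$ for
$s\in J_i(x)$, and $Q_0(x)=\max_iq_i(x)$. Let $\chi_i(x,s)=\len(J_i(x)\cap(0,s])/w_i$. For $s\in(0,1]$, this number is $1$ if
$q_i(x)>Q_s(x)$ and $0$ if $q_i(x)<Q_s(x)$. Also
\begin{equation}\label{eq:facts}
  \sum_iw_i\chi_i(x,s)=s,\qquad \sum_iw_i\chi_i(x,s)\,q_i(x)=\int_0^sQ_r(x)\,dr,\qquad Q_s(x)\le\frac{q_w(x)}s .
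\end{equation}

\paragraph{The response.} In both cases below $v\le kq_w$. The proposal accepts $Y$ with probability $v(Y)/(kq_w(Y))$, so its
iterate is $v$.

If $\theta\ge1/k$, we use the best response of~\cite{KST26}. We take $v=Q_\theta$, $a_i=-\chi_i(Y,\theta)$ and
$b_i=\chi_i(X,\theta)$.

If $\theta<1/k$, we put $\tau=4/k\le\frac12$ and define, at each point,
\[
  v=\min\{Q_{2\theta},\,kq_w\},\qquad B_i=\Bigl(1-\frac v{q_i}\Bigr)\one[q_i>v],\qquad s=\tau-\sum_iw_iB_i,\qquad z=Q_s .
\]
Here $B_i=0$ where $q_i=0$. By the definition of $Q_{2\theta}$ and Markov's inequality,
\begin{equation}\label{eq:few}
  \sum_{i:\,q_i(x)>v(x)}w_i\;\le\;\max\{2\theta,1/k\}\;\le\;\frac2k .
\end{equation}
So $s\ge2/k$. This gives $z\le Q_{2\theta}$ and, by~\eqref{eq:facts}, $z\le kq_w$. Hence $z\le v$. Write
$\chi_i(x)=\chi_i(x,s(x))$. If $\chi_i(x)<1$, then $q_i(x)\le z(x)$, so $(1-\chi_i)q_i\le v$ everywhere. We take
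\[
  a_i=\frac{(1-\chi_i(Y))\,q_i(Y)}{v(Y)}\in[0,1],\qquad b_i=B_i(X)+\chi_i(X)-1\in[-1,1].
\]
Passing to the complement $1-\chi_i$ lets one point $Y$ serve all candidates, much as in~\cite{Zou26}. The gains are
\begin{equation}\label{eq:capgain}
  \ell_i\;=\;\langle B_i,p\rangle+\langle\chi_i,p-q_i\rangle .
\end{equation}

\begin{lemma}[Cubic slack]\label{lem:cubic}
Suppose $\theta<1/k$. At every point,
\[
  R\;:=\;\tau q_w-\int_0^sQ_r\,dr+\theta(v-q_w)\;\le\;\frac{16}{k^3}\,q_w .
\]
\end{lemma}

\begin{proof}
Fix $x$. Let $Z=q_I(x)$ with $I\sim w$, and let $m=\Ex Z=q_w(x)$. Put
\[
  H=\Ex\bigl(\min\{Z,v\}-z\bigr)_+,\qquad G=\Ex(Z-v)_+,\qquad G'=\Ex\Bigl[(Z-v)_+\Bigl(1-\frac zZ\Bigr)\Bigr],
\]
where the last integrand is $0$ when $Z\le v$. Since $z\le v$, we have $G'\ge0$ and $\Ex(Z-z)_+=H+G$. Also
$G'=G-z\sum_iw_iB_i$. Hence
\[
  \int_0^sQ_r\,dr\;=\;sz+\Ex(Z-z)_+\;=\;\tau z+H+G',
\]
and so
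\[
  R\;=\;(\tau-\theta)(m-z)+\theta(v-z)-H-G'.
\]
Since $v\le Q_{2\theta}$, we have $\Pr[Z\ge v]\ge2\theta$, and thus $\theta(v-z)\le H/2$. If $m\le z$, this gives $R\le0$.

Suppose $z<m$. Using $m-z\le H+G$ and $\tau\le\frac12$, we get
\[
  R\;\le\;\tau G-G'\;=\;\Ex\bigl[(Z-v)_+(\tau-t)\bigr],\qquad t=1-\frac zZ .
\]
The integrand is positive only if $Z>v$ and $t<\tau$. In that case $Z<2z<2m$ and $Z-v\le Z-z=tZ$. So the integrand is at most
$2m\,t(\tau-t)\le m\tau^2/2$. By~\eqref{eq:few}, $R\le\frac2k\cdot\frac{m\tau^2}2=16m/k^3$.
\end{proof}

\begin{proposition}[The capped response]\label{prop:capped}
This response is valid if $16/k^3\le\epsilon$.
\end{proposition}

\begin{proof}
\emph{(R1).} For $\theta=0$ we have $v\ge q_w$. For $\theta=1$ we have $v=\min_iq_i$.

\emph{Large prices.} Let $\theta\ge1/k$. Then $\ell_i=\langle\chi_i(\cdot,\theta),p-v\rangle$ and
$\TV(v,q_i)=\langle\chi_i(\cdot,\theta),q_i-v\rangle$. So $\ell_i\ge\TV(v,q_i)-\TV(p,q_i)$. By~\eqref{eq:triangle},
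$\TV(v,p)\le\TV(p,q_i)+\TV(v,q_i)$, and (R2) follows. By~\eqref{eq:facts}, $\sum_iw_i\ell_i=\theta(1-|v|)$, which gives (R3).

\emph{Small prices.} Let $\theta<1/k$. Since $(1-B_i)q_i\le v$ and $0\le B_i\le1$, at every point
\[
  \min\{p,v\}\;\ge\;(1-B_i)\min\{p,q_i\}\;\ge\;\min\{p,q_i\}-B_ip .
\]
Summing gives $\TV(v,p)\le\TV(p,q_i)+\langle B_i,p\rangle$. With~\eqref{eq:capgain} this is (R2). By the choice of $s$, the sum
$\sum_iw_i(B_i+\chi_i)$ equals $\tau$ at every point. So~\eqref{eq:facts} and Lemma~\ref{lem:cubic} give
\[
  \sum_iw_i\ell_i+\theta(|v|-1)\;=\;\sum_xR(x)\;\le\;\frac{16}{k^3}. \qedhere
\]
\end{proof}

\begin{theorem}[Upper bound with values]\label{thm:capped}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a learner in the value model that uses $O(\log(n/\delta)/\epsilon^2)$
samples of $p$ and, with probability at least $1-\delta$, returns a sampler of cost at most $8\epsilon^{-1/3}$ with
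$\TV(p,u)\le2\,\OPT+\epsilon$.
\end{theorem}

\begin{proof}
For $k=8\epsilon^{-1/3}$ we have $16/k^3\le\epsilon/20$. Apply Theorem~\ref{thm:master} and Proposition~\ref{prop:capped} with
$\epsilon/20$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Each instance below has a size parameter $M$. We fix $n$, $\delta$ and a learner with budget $m$, and $o(1)$ refers to
$M\to\infty$. A \emph{transcript} lists the oracle answers and the internal randomness. We use the following three facts.
\begin{enumerate}
\item[(F1)] A learner that meets~\eqref{eq:hs} with probability $1-\delta$ has
$\Ex\,\TV(p,u)\le\alpha\,\OPT+\epsilon+\delta$. By Markov's inequality, it makes more than $m/\delta$ calls with probability at
most $\delta$.
\item[(F2)] For every $g:\X\to[0,1]$, we have
$1-\TV(p,u)=\sum_x\min\{p(x),u(x)\}\le\langle g,u\rangle+\langle1-g,p\rangle$.
\item[(F3)] Let $q_i(E_i)\le\sigma$ for all $i$, and call a draw from $q_i$ a \emph{hit} if it lies in $E_i$. A sampler of cost
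at most $k$ has a hit with probability at most $k\sigma$. Indeed, the $t$-th draw is made and is a hit with probability at most
$\sigma\Pr[\text{the $t$-th draw is made}]$, and we sum over $t$.
\end{enumerate}

\subsection{Known candidates}

\paragraph{The instance.} Fix integers $n>r\ge1$ and $L\ge1$. Put
\[
  z=\frac rn,\qquad \Delta=\Bigl(nL+\frac1{1-z}\Bigr)^{-1}.
\]
The domain has two regions, $A$ and $B$, which are divided into blocks. Each region has $M$ blocks with each label
$j\in\Z_n$. A block of $A$ has $L+1$ points, and a block of $B$ has $M$ points. Let $c$ be the distribution that is uniform
within each region and has $c(A)=nL\Delta$ and $c(B)=\Delta/(1-z)$.

Candidate $i\in\Z_n$ \emph{owns} the blocks of $A$ with label $i$ and the blocks of $B$ with labels $i+1,\dots,i+r$. On $A$,
let $q_i=(1+\frac1L)c$ in the blocks that $i$ owns and $q_i=c$ elsewhere. On $B$, let $q_i=c$ in the blocks that $i$ owns and
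$q_i=0$ elsewhere. Compared with $c$, this adds mass $\Delta$ to $A$ and removes mass $\Delta$ from $B$.

To build $p$, pick a uniform index $i^\ast$ and a uniform \emph{special point} in each block, all independently. Start from
$q_{i^\ast}$. In each block of $A$ that $i^\ast$ owns, give the special point mass $0$. In each block of $B$ that $i^\ast$ does
not own, give the special point the whole $c$-mass of the block. These are the sinks and spikes
of~\cite{CDSS14,BKM19,AACS26}. Every block has the same mass under $p$ as under $c$, and
$\OPT\le\TV(p,q_{i^\ast})=\Delta$.

\begin{proposition}[The error on this instance]\label{prop:lb}
Suppose $kz\le1$. If~\eqref{eq:hs} is attainable at cost $k$, even by a learner that knows the candidates, then
\[
  \alpha+\frac\epsilon\Delta\;\ge\;2-\frac1{L+1}+\frac{(z-1/n)(1-kz)}{1-z}.
\]
\end{proposition}

\begin{proof}
\emph{What training reveals.} The candidates are fixed, so the training transcript determines $u$ and the cost. Call the
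transcript \emph{good} if it has at most $m/\delta$ calls, its samples of $p$ lie in distinct blocks, and the cost is at most
$k$. Each block has $p$-mass at most $1/M$, so the transcript is good with probability at least $1-2\delta-o(1)$. Fix a good
transcript, and call a block \emph{visited} if it contains a stored point.

For any value of $i^\ast$, the average of $p(x)$ over the special point of the block of $x$ is $c(x)$. So the probability of
our transcript, given $i^\ast$ and the special points of the unvisited blocks, does not depend on them. Given the transcript,
they are therefore still uniform and independent.

\emph{The test.} Let $g$ be the indicator of the support of $p$, with two exceptions. It is $0$ on the visited blocks, and it
is $0$ on the blocks of $A$ that $i^\ast$ does not own. Then
\[
  \langle1-g,p\rangle\;\le\;\Bigl(1-\frac1n\Bigr)c(A)+o(1).
\]
At a point of an unvisited block, the conditional mean of $g$ is $z_0=\frac L{n(L+1)}$ in $A$, and it is at most $z+1/M$ in
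$B$. Note that $z_0<1/n\le z$.

Every candidate gives $B$ mass $z\,c(B)$. By (F3), $u$ gives the unvisited blocks of $B$ mass at most $kz\,c(B)$. So (F2) bounds
the conditional mean of $1-\TV(p,u)$, up to $o(1)$, by
\begin{align*}
  \Bigl(1-\frac1n\Bigr)c(A)+z_0+(z-z_0)\,kz\,c(B)
  &=c(A)-\frac{c(A)}{n(L+1)}+z\,c(B)-(z-z_0)(1-kz)\,c(B)\\
  &=1-\Delta\Bigl(2-\frac1{L+1}+\frac{(z-z_0)(1-kz)}{1-z}\Bigr).
\end{align*}
Average over the good transcripts and compare with (F1). Let $M\to\infty$ and then $\delta\to0$, and use $z_0<1/n$.
\end{proof}

\begin{theorem}[Lower bounds with values]\label{thm:lbvalue}
In the value model, and hence in the comparison model:
\begin{enumerate}
\item[(a)] no factor below $2+\gamma_k$ is attainable at cost $k$;
\item[(b)] if $\TV(p,u)\le2\,\OPT+\epsilon$ is attainable at cost $k$, then $\epsilon\ge1/(1024\lceil k\rceil^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
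(a) In Proposition~\ref{prop:lb}, let $\epsilon\to0$, and then let $n,L\to\infty$ with $r/n\to z\in(0,1/k)$. This gives
\[
  \alpha-2\;\ge\;\frac{z(1-kz)}{1-z}\;=\;2k-1-k(1-z)-\frac{k-1}{1-z}.
\]
For $k>1$ take $z=1-\sqrt{1-1/k}$, which is below $1/k$. The right side is then $\gamma_k$. For $k=1$ let $z\to1$.

(b) We may take $k$ to be an integer. Let $n=4k$, $r=2$ and $L=16k-1$. Then $kz=\frac12$ and $\Delta\ge1/(64k^2)$.
Proposition~\ref{prop:lb} gives $\epsilon/\Delta\ge\frac1{8k}-\frac1{16k}=\frac1{16k}$.
\end{proof}

\subsection{Comparisons only}

\paragraph{The instance.} Let $n=2l+1\ge3$. There are $M$ blocks with each label $j\in\Z_n$, and each block has four points.
The blocks and their labels are public. In a block with label $j$, the \emph{place} of candidate $i$ is the number
$\pi(i)\in[n]$ congruent to $i+j$. Independently in each block, a hidden uniform bijection assigns the \emph{classes}
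$0,1,2,3$ to the four points. We also pick a hidden uniform index $i^\ast$.

Put $\omega=1/(2nM)$. The distributions $q_i^0$ and $p$ give mass $\omega$ to the points of the following classes, and mass $0$
to all other points.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Place in the block & $\le l$ & $=l+1$ & $>l+1$\\
\midrule
Classes charged by $q_i^0$, by the place of $i$ & $1,2,3$ & $2,3$ & $3$\\
Classes charged by $p$, by the place of $i^\ast$ & $1,2$ & $2,3$ & $0,3$\\
\bottomrule
\end{tabular}
\end{center}
Both have total mass $1$, and $\TV(p,q_{i^\ast}^0)=l/(2n)$. Let $\nu_i$ be the distribution proportional to $n+1-\pi(i)$. Its
normalizer does not depend on $i$. The candidates are $q_i=(1-\frac1M)q_i^0+\frac1M\nu_i$. Then $q_i(x)>q_{i'}(x)$ iff
$\pi(i)<\pi(i')$, so comparisons reveal nothing that is hidden. Moreover,
\begin{equation}\label{eq:opt2}
  2\,\OPT\;\le\;\frac12-\frac1{2n}+o(1).
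\end{equation}

\begin{theorem}[Lower bound with comparisons]\label{thm:lbcomp}
If $\TV(p,u)\le2\,\OPT+\epsilon$ is attainable at cost $k$ in the comparison model, then
$\epsilon\ge1/(16(\lceil k\rceil+1))$.
\end{theorem}

\begin{proof}
\emph{The test.} Let $g$ be the indicator of the support of $p$, except that $g=\frac12$ on class $3$ in the blocks where
$\pi(i^\ast)=l+1$. Then $\langle1-g,p\rangle=\frac1{4n}$. In a fixed block, the averages of $g$ over $i^\ast$ on the classes
$0,1,2,3$ are
\begin{equation}\label{eq:classes}
  \frac12-\frac1{2n},\qquad\frac12-\frac1{2n},\qquad\frac12+\frac1{2n},\qquad\frac12 .
\end{equation}
Let $g'$ be $g$ with its values at the stored points set to $0$. Run the learner, then run the sampler once, and let $Y$ be the
output. By (F2),
\begin{equation}\label{eq:overlap2}
  1-\Ex\,\TV(p,u)\;\le\;\Ex\,g'(Y)+\frac1{4n}+m\omega .
\end{equation}

\emph{What the two runs reveal.} Call their joint transcript \emph{good} if all drawn points lie in distinct blocks. Except
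with probability $3\delta$, the learner makes at most $m/\delta$ calls, the cost is at most $k$, and the sampler makes at most
$k/\delta$ draws. Every block has mass $O(1/M)$ under $p$ and under each $q_i$. So the transcript is good with probability at
least $1-3\delta-o(1)$.

The likelihood of a good transcript has one factor for each drawn point, and different factors involve different bijections.
The factor of a draw from $p$ averages to $\omega/2$ over its bijection, whatever $i^\ast$ is. The factor of a draw from $q_i$
does not involve $i^\ast$. So given a good transcript, $i^\ast$ is uniform. The class of a point drawn from $q_i$ is independent
of $i^\ast$, and its law is proportional to the $q_i$-masses of the four classes in that block.

\emph{Middle draws.} Call a draw from $q_i$ \emph{middle} if $\pi(i)=l+1$ in its block. For any other draw, classes $1$ and $2$
are equally likely. By~\eqref{eq:classes}, the conditional mean of $g$ at such a point is at most $\frac12$. For a middle draw,
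classes $2$ and $3$ are equally likely, so the conditional mean is at most $\frac12+\frac1{4n}$. At a stored point $g'=0$.

Both $q_i^0$ and $\nu_i$ give mass $1/n$ to the blocks with $\pi(i)=l+1$. By (F3), the sampler makes a middle draw with
probability at most $k/n+\delta$. Therefore
\[
  \Ex\,g'(Y)\;\le\;\frac12+\frac k{4n^2}+4\delta+o(1).
\]
Combine this with~\eqref{eq:opt2}, \eqref{eq:overlap2} and (F1). Letting $M\to\infty$ and then $\delta\to0$ gives
$\epsilon\ge(n-k)/(4n^2)$. Take $n=2\lceil k\rceil+1$.
\end{proof}

\subsection{Staying close to every candidate}

\begin{theorem}[Lower bound for the stronger guarantee]\label{thm:lbdom}
If~\eqref{eq:dom} is attainable at cost $k$ in either model, then $k\ge1/(4\epsilon)$.
\end{theorem}

\begin{proof}
Take disjoint blocks $A_j$ and $B_j$ of $M$ points each, for $j\in\Z_n$. Let $p$ be uniform on $B=\bigcup_jB_j$, and fix
$z=r/n\in(0,1)$. Let $q_i$ equal $p$ on $B_{i+1},\dots,B_{i+r}$, and spread its remaining mass uniformly on $A_i$. Then
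$\TV(p,q_i)=1-z$.

Take $\delta=\frac14$. With positive probability the learner succeeds and stores at most $4m$ points. Fix such a run, and let
$u'$ be $u$ with the stored points given mass $0$. By~\eqref{eq:dom},
\[
  z-\epsilon\;\le\;\sum_x\min\{u(x),q_i(x)\}\;\le\;u'(\operatorname{supp}q_i)+o(1).
\]
The average of $u'(\operatorname{supp}q_i)$ over $i$ is at most $z\,u'(B)+1/n$, and (F3) gives $u'(B)\le kz$. So
$\epsilon\ge z-kz^2-1/n$. Let $n\to\infty$ with $z\to1/(2k)$.
\end{proof}

\section{Oracle complexity}\label{sec:cost}

Both learners run $T=O(\log(n/\delta)/\epsilon^2)$ rounds. By Lemma~\ref{lem:race}, a round makes at most $k$ proposals in
expectation. A window proposal takes $O(k/\epsilon)$ comparisons, and its gains take at most $n$ draws and $O(nk/\epsilon)$
comparisons. A capped proposal takes $n$ values, and so do its gains. With linear-time weighted selection, each of these also
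takes $O(n)$ arithmetic operations. Table~\ref{tab:cost} gives the totals.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}llllll@{}}
\toprule
& & \multicolumn{2}{c}{Training} & \multicolumn{2}{c}{Per output}\\
Response & Factor & (S) & (C) or (V) & (S) & (C) or (V)\\
\midrule
Window & $2+\gamma_k$ & $O((n+k)T)$ & $O((n+k)kT/\epsilon)$ & $k$ & $O(k^2/\epsilon)$\\
Window & $2$ & $O((n+\epsilon^{-1})T)$ & $O((n+\epsilon^{-1})\epsilon^{-2}T)$ & $O(\epsilon^{-1})$ & $O(\epsilon^{-3})$\\
Capped & $2$ & $O(\epsilon^{-1/3}T)$ & $O(n\epsilon^{-1/3}T)$ & $8\epsilon^{-1/3}$ & $O(n\epsilon^{-1/3})$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on expected oracle calls. The bounds per output hold on the event of Theorem~\ref{thm:master}. The second
row is the first with $k=2/\epsilon$ and accuracy $\epsilon/2$, since $\gamma_k\le1/k$.}
\label{tab:cost}
\end{table}

\paragraph{Worst-case cost.} On the event of Theorem~\ref{thm:master}, an attempt succeeds with probability
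$|\bar v|\sum_t\lambda_t/T\ge\frac15$. A trial ends its race with probability at least $\frac1{2k}$. So, by a Chernoff bound, the
sampler needs more than $O(k\log\frac2\epsilon)$ trials with probability at most $\epsilon$. If we stop there and output a draw
from $q_1$, the error grows by at most $\epsilon$. Our lower bounds also apply to samplers that never make more than $k$ draws.
We do not determine the exact factor under that stricter limit, or for a fixed number $n$ of candidates.

\section{AI Use Disclosure}
An AI system (Claude) produced the results and the text of this paper. The proofs have not been checked by a referee or a proof
assistant.

\end{document}
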